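# Nearly Instance-Optimal Active Learning of Geodesically Convex Classes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many label queries are needed to recover a partition of a weighted graph into an unknown number of geodesically convex classes. The main result is a deterministic polynomial-time learner for planar graphs, and more generally for graphs excluding a fixed apex graph as a minor. On every such graph with $n$ vertices and every convex labeling, it is within a factor $O(\log n)$ of the best learner for that particular labeling. This factor is optimal. On arbitrary graphs the factor is $O(\sigma\log n)$, where $\sigma$ is the number of shortest paths needed for a balanced separator, and this is tight up to $\log\sigma$. We also prove a dichotomy: on a minor-closed class, the cost of learning a labeling is polynomial in $\log n$ and in the cost of verifying it if and only if the class excludes some graph.

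## KEYWORDS

active learning, geodesic convexity, instance optimality, multi-class, path separators, graph minors

## 1 INTRODUCTION

This work determines, up to a logarithmic factor and for a large family of graphs, the query cost of each individual labeling with *geodesically convex* classes. A class is convex if it contains all shortest paths between its vertices. Thiessen and Gärtner [2020] showed that $r$ convex classes can be learned with $O(|\mathcal S|\,r\log d)$ queries, where $\mathcal S$ is a set of shortest paths covering the graph and $d$ is the diameter. Their learner is not told $r$.

A cover has at least $n/(d+1)$ paths, so this bound is large whenever the diameter is small, however simple the classes are. A more natural target is the cost of *verifying* the labeling. To verify it, one queries in each class a smallest set whose convex hull is that class. We ask whether a learner that does not know the classes can come close to this cost.

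On planar graphs it can. We apply binary search to shortest paths that *separate* the graph, instead of paths that cover it. Recursing on separators could create very many subproblems. We show that each subproblem not already solved by convexity forces every learner to spend a query there.

In the following sections, we first present this learner and a fast budgeted variant. Then we treat all graphs with an excluded minor, where such separators need not exist and a different argument is required. Finally, we prove lower bounds. The appendices construct the separators and give a constant-factor approximation for minimum hull sets on surfaces.

*Related work.* The cover bound of Thiessen and Gärtner [2020] is the closest earlier result, and we reuse their observation that a convex class meets a shortest path in a subpath. For two classes, Thiessen and Gärtner [2021] state label-independent bounds in terms of hull number, diameter and treewidth. There the learner knows that $r\le2$, so the results are not directly comparable with ours. Bressan et al. [2025] give efficient learners for two classes under the more restrictive monophonic convexity, and Bressan et al. [2021] recover several convex clusters under margin assumptions. Sokolov et al. [2025] exploit excluded minors to bound the mistakes of a self-directed learner, which sees every label. Black et al. [2026] give minimax bounds for partitions into boxes. Closest in spirit, Har-Peled et al. [2021] learn a convex body in the plane from a separation oracle within $O(\log^2 n)$ of the instance optimum. We know of no earlier guarantee of this kind for convex classes on graphs.

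The verification cost is a teaching set size in the sense of Goldman and Kearns [1995]. Shortest path separators go back to Lipton and Tarjan [1979], Thorup [2004], and Abraham and Gavoille [2006]. The learner in Section 3 follows the halving scheme [Hegedűs 1995], and its key lemma plays the role of the central element theorem for posets [Linial and Saks 1985].

## 2 QUERYING ALONG SHORTEST PATH SEPARATORS

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ vertices and positive edge weights. A single vertex counts as a shortest path, and $d$ is the largest number of edges on a shortest path. A set $C\subseteq V$ is *convex* if it contains every shortest path with both ends in $C$. Singletons are convex, intersections of convex sets are convex, and nonempty convex sets are connected. The *hull* $\operatorname{conv}(X)$ is the smallest convex set containing $X$. We call $X$ a *hull set* of $\operatorname{conv}(X)$, and write $h(C)$ for the minimum size of a hull set of $C$.

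A labeling $\lambda:V\to\mathbb N$ is *convex* if all its classes are convex. We write $r$ for its number of classes and define its *certificate size* as

$$c(\lambda)=\sum_{C\text{ class of }\lambda}h(C).$$

A learner knows $G$, but not $r$, and adaptively queries labels. It is *valid* if, for every convex labeling, it outputs that labeling with probability at least $2/3$. Let $\operatorname{opt}(\lambda)$ be the infimum, over valid learners, of the expected number of queries made on $\lambda$. The learner in this infimum may be randomized and tailored to $\lambda$.

Finally, let $\sigma=\sigma(G)$ be the smallest positive integer with the following property. For every $U\subseteq V$, there is a union $W$ of at most $\sigma$ shortest paths of $G$ such that each component of $G-W$ contains at most $|U|/2$ vertices of $U$. We call $W$ a *separator for $U$*.

Clearly $\sigma\le|\mathcal S|$ for every shortest path cover $\mathcal S$. For all positive weights, $\sigma$ is at most the treewidth plus one, at most $3$ on planar graphs, and at most $2\gamma+3$ on graphs of Euler genus $\gamma$. It is also bounded on the graphs excluding a fixed *apex graph* as a minor, where an apex graph is one that becomes planar after deleting a vertex. Appendix A gives the details.

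This leads to our main result.

**THEOREM 1.** *For every weighted graph $G$, there is a deterministic learner that infers every convex labeling $\lambda$ with*

$$O(\sigma\log n)\cdot\operatorname{opt}(\lambda)\;\le\;O\big(\sigma\,c(\lambda)\log n\big)$$

*queries. On graphs excluding a fixed apex graph as a minor, in particular on planar graphs, it makes $O(\log n)\cdot\operatorname{opt}(\lambda)$ queries and runs in polynomial time.*

The proof uses three lemmas. A nonempty subset $Z$ of a convex set $C$ is *concave in $C$* if $C\setminus Z$ is convex. Every hull set of $C$ meets every concave set. Let $\nu(C)$ be the maximum number of pairwise disjoint concave sets in $C$, and let $\nu(\lambda)$ be the sum of $\nu(C)$ over the classes of $\lambda$.

**LEMMA 2.** *If $D\subseteq C$ are convex, then every component $Z$ of $G[C\setminus D]$ is concave in $C$.*

**PROOF.** A shortest path with both ends in $C\setminus Z$ lies in $C$. Suppose it meets $Z$, and take a maximal subpath inside $Z$. The vertices just before and after this subpath lie in $C\setminus Z$ and have neighbors in $Z$, so they lie in $D$. The part of the path between them is a shortest path that leaves $D$, a contradiction. $\square$

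A convex set meets a shortest path in a subpath, which lies in the hull of its two ends. Hence, for a convex set $C$ and a union $W$ of $k$ shortest paths,

$$\text{there is }M\subseteq C\text{ with }|M|\le2k\text{ and }C\cap W\subseteq\operatorname{conv}(M).\tag{1}$$

The next lemma relates the three measures of difficulty. Part (b) adapts the use of separators in Erdős–Pósa theorems [Fomin et al. 2011].

**LEMMA 3.** *(a) We have $\nu(\lambda)/3\le\operatorname{opt}(\lambda)\le c(\lambda)$, and a learner that never errs makes at least $c(\lambda)$ queries on $\lambda$. (b) Every nonempty convex set $C$ satisfies $h(C)\le16\sigma\,\nu(C)$.*

**PROOF.** (a) Let $Z$ be concave in a class of $\lambda$. Giving each vertex of $Z$ its own new label yields a convex labeling $\lambda_Z$. A learner behaves identically on $\lambda$ and $\lambda_Z$ until it queries $Z$. So a valid learner outputs $\lambda$ without querying $Z$ with probability at most $1/3$, and on $\lambda$ it queries $Z$ with probability at least $1/3$. Summing over disjoint concave sets gives $\operatorname{opt}(\lambda)\ge\nu(\lambda)/3$.

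A learner that never errs must query every concave set. Its queries in a class $C$ therefore form a hull set, as otherwise the part of $C$ outside their hull would be an unqueried concave set.

For the upper bound, consider the learner that first queries minimum hull sets of the classes of $\lambda$. It stops if the hulls of the equally labeled queries cover $V$, and otherwise queries everything. It never errs and makes $c(\lambda)$ queries on $\lambda$.

(b) Let $X$ be a minimum hull set of $C$ and put $t=8\sigma$. Start with $W=\emptyset$. While a component $K$ of $G-W$ contains more than $t$ vertices of $X$, add a separator for $X\cap K$ to $W$.

A component treated later is either disjoint from $K$, or lies in $K$ and has at most half as many vertices of $X$. So, for each $j\ge0$, the treated components with $2^jt<|X\cap K|\le2^{j+1}t$ are pairwise disjoint. There are thus at most $\sum_j|X|/(2^jt)=2|X|/t$ steps, and $W$ consists of at most $|X|/4$ paths.

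Take $M$ from (1), so $|M|\le|X|/2$, and let $D=\operatorname{conv}(M)$. Since $M\cup(X\setminus D)$ is a hull set of $C$, we have $|X\setminus D|\ge|X|/2$. Each component of $G[C\setminus D]$ avoids $W$ and so contains at most $t$ vertices of $X$. Hence there are at least $|X|/(16\sigma)$ components, and they are concave by Lemma 2. $\square$

To share information between the searches on different paths, we also need a short description of each class. Call a set a *small hull* if it is the hull of at most $9\sigma$ vertices.

**LEMMA 4.** *Every nonempty convex set $C$ is a union of at most $\max\{1,h(C)/\sigma\}$ small hulls.*

**PROOF.** We show by induction on $y\ge5\sigma$ that, if $|Y|\le y$, then $C=\operatorname{conv}(Y)$ is a union of at most $(y-4\sigma)/\sigma$ small hulls. This is clear for $|Y|\le9\sigma$, so we may assume $y=|Y|>9\sigma$.

Let $W$ be a separator for $Y$. Group the vertices of $Y\setminus W$ by their component in $G-W$, and let each vertex of $Y\cap W$ be a group of its own. Every group has size at most $y/2$. We can therefore divide the groups into sets $Y_1,Y_2$ with sizes in $[y/3,2y/3]$: take a single group of size at least $y/3$ if there is one, and otherwise add groups until this size is reached. Divide the components of $G-W$ into two sides $V_1,V_2$ with $Y_i\subseteq V_i\cup W$.

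Take $M$ from (1), and put $D=\operatorname{conv}(M)$ and $C_i=\operatorname{conv}(Y_i\cup M)$. The set $D\cup(C\cap V_i)$ arises from $C$ by deleting components of $G[C\setminus D]$. By Lemma 2 it is an intersection of convex sets. It contains $Y_i\cup M$, and hence contains $C_i$.

Now let $u\in C_1\setminus C_2$ and $v\in C_2\setminus C_1$. Then $u\in V_1$ and $v\in V_2$. Every shortest path between them passes through $C\cap W\subseteq D\subseteq C_1\cap C_2$, and so it stays in $C_1\cup C_2$. Thus $C_1\cup C_2$ is a convex subset of $C$ containing $Y$, and it equals $C$.

As $5\sigma\le|Y_i|+2\sigma<y$, induction expresses $C_i$ with at most $(|Y_i|-2\sigma)/\sigma$ small hulls. The two bounds add up to $(y-4\sigma)/\sigma$. $\square$

**PROOF OF THEOREM 1.** *Predictors.* The Winnow algorithm learns a monotone disjunction of $k$ out of $N$ Boolean features with $O(k\log N)$ mistakes on any sequence of examples. It needs $O(N)$ operations per example and does not need to know $k$ [Littlestone 1988].

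We describe a vertex by its membership in each of the $N\le(n+1)^{9\sigma}$ small hulls. For each label seen so far, one copy of Winnow predicts whether a vertex has that label. These copies are never reset. By Lemmas 4 and 3(b), the copy for a class $C$ makes

$$O\big((\sigma+h(C))\log n\big)=O\big(\sigma\,\nu(C)\log n\big)$$

mistakes.

*Rounds.* Call a vertex *known* if it lies in the hull of some queried vertices with a common label. By convexity it has that label. Let $A$ be the set of known vertices at the start of a round. For every component $K$ of $G-A$, the learner takes a separator for $U=K$. For each of its paths $P$, it scans the vertices $v_1,\dots,v_p$ of $P\cap K$ in their order on $P$. Each class occupies a *block* of consecutive positions in this sequence.

Suppose a block starts at $v_i$. The learner queries $v_i$ and obtains a label $a$. Let $j\ge i$ be the largest index such that the copy of Winnow for $a$ accepts all of $v_{i+1},\dots,v_j$. The learner queries $v_j$, and also $v_{j+1}$ if $j<p$. If $v_j$ has label $a$, and $v_{j+1}$ does not exist or has another label, then the block ends at $v_j$. Otherwise Winnow has misclassified one of these two vertices. The learner passes this example to Winnow and computes $j$ again.

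The scans cost at most three queries per block and two per mistake. Both ends of every block are queried, so all of $P\cap K$ becomes known. Thus each round at least halves the size of the largest unknown component, and all labels are known after at most $\log_2n+1$ rounds.

*Number of blocks.* Fix a round and a class $C$. The set $C\cap A$ is the hull of the queries in $C$, so it is convex. If $C$ meets a component $K$ of $G-A$, then $C\cap K$ contains a component of $G[C\setminus A]$, which is concave in $C$ by Lemma 2. Hence $C$ meets at most $\nu(C)$ components $K$. In each of them it contributes at most $\sigma$ blocks. So the round has at most $\sigma\,\nu(\lambda)$ blocks.

Blocks and mistakes together cost $O(\sigma\,\nu(\lambda)\log n)$ queries, and Lemma 3(a) gives the claimed bound.

*Running time.* The proof works with any upper bound $s$ in place of $\sigma$. On a class excluding an apex minor, let $s$ be a constant that bounds $\sigma$ for all positive weights. Break ties between paths of equal weight by the sum of $2^i$ over their edges $e_i$. This corresponds to a small perturbation of the weights, and selects one original shortest path for each pair of vertices. Applying the bound $s$ to the perturbed weights shows that a separator can be found by trying all $s$-tuples of selected paths. Hulls are computable in polynomial time, and there are $n^{O(s)}$ features. $\square$

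By (1), $c(\lambda)\le2|\mathcal S|r$ for every cover $\mathcal S$. On planar graphs, Theorem 1 therefore implies the cover bound with $\log n$ in place of $\log d$. It can also be exponentially smaller. The convex sets of the unweighted square grid are rectangles, so $c(\lambda)\le2r$ and we obtain $O(r\log n)$ queries, whereas every cover has at least $\sqrt n/2$ paths.

The theorem also yields a label-independent characterization. Let $c_r(G)$ be the largest certificate size of a convex labeling with at most $r$ classes. Consider learners that never err and are not told $r$. If $G$ excludes a fixed apex minor, their optimal worst-case cost on these labelings lies between $c_r(G)$ and $O(c_r(G)\log n)$.

### 2.1 Fast budgeted approach

The number of features makes the polynomial in Theorem 1 large. We can drop Winnow and find the end of each block by binary search. A round then costs $O(\sigma\,\nu(\lambda)\log(d+1))$ queries, and the learner is within a factor $O(\sigma\log n\log(d+1))$ of $\operatorname{opt}(\lambda)$.

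This variant can be stopped early. After $i$ rounds there are at most $\nu(\lambda)$ unknown components, each with at most $n/2^i$ vertices. For $\varepsilon\le1/2$, it therefore determines all but $\varepsilon n$ labels with

$$O\big(\sigma\,\nu(\lambda)\log(d+1)\log(\nu(\lambda)/\varepsilon)\big)$$

queries.

On planar graphs it runs in $O(n^2\log n)$ time, compared with the $O(n^4)$ that Thiessen and Gärtner [2020] need to compute a cover. Each of the $O(n\log n)$ separators is found in linear time as a weighted centroid of the tree decomposition in Appendix A. To maintain the hulls, we run Dijkstra's algorithm once from each vertex $x$ after it becomes known. One backward search then marks all vertices on shortest paths from $x$ to known vertices with the same label.

## 3 QUERYING GRAPHS WITH AN EXCLUDED MINOR

An unweighted grid with an additional vertex adjacent to all others has no $K_6$ minor. Its shortest paths have at most three vertices, so $\sigma=\Omega(\sqrt n)$ and Theorem 1 says little. Nevertheless, the certificate size still controls the cost of learning.

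Let $\rho\ge1$ be an integer such that every simple minor of $G$ with $p$ vertices has at most $\rho p$ edges. If $G$ has no $K_q$ minor, we can take $\rho=O(q\sqrt{\log q})$ [Kostochka 1984].

**THEOREM 5.** *For every weighted graph $G$, there is a deterministic learner that infers every convex labeling $\lambda$ with*

$$O\big(\min\{\rho^2c(\lambda),\;\rho^3r^3\}\cdot c(\lambda)\log n\big)$$

*queries, without being told $r$ or $c(\lambda)$.*

For a fixed excluded minor and a bounded number of classes, this is within $O(\log n)$ of every learner that never errs. The main step shows that some query always eliminates many of the remaining candidates.

**LEMMA 6.** *Let $\mathcal F$ be a finite set of at least two convex labelings, each with at most $R$ classes and certificate size at most $T$. Put $\delta=1/(8T+200\rho^2R)$. Then there is a vertex at which no label is taken by more than $(1-\delta)|\mathcal F|$ members of $\mathcal F$.*

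**PROOF.** Suppose that every vertex $v$ has a label $f(v)$ from which fewer than $\delta|\mathcal F|$ members differ. We construct a minor with too many edges.

On any set of at most $\max\{3,R+1\}$ vertices, some member of $\mathcal F$ agrees with $f$. A violation of convexity involves only three vertices, so $f$ is convex and has at most $R$ classes. For $g\in\mathcal F\setminus\{f\}$, let $\Delta_g$ be the nonempty set on which $g$ and $f$ differ. If $g$ is uniform in $\mathcal F\setminus\{f\}$, then

$$\Pr[v\in\Delta_g]\le2\delta\quad\text{for every }v\in V.\tag{2}$$

*Cells.* For each such $g$, fix a vertex $z_g\in\Delta_g$ and a union $X_g$ of minimum hull sets of its classes. The *cells* of $g$ are the nonempty sets $f^{-1}(a)\cap g^{-1}(b)$ with $a\ne b$. They are convex and partition $\Delta_g$. Call such a cell *relevant* if $a=f(z_g)$, or if an edge joins $f^{-1}(a)$ and $f^{-1}(b)$.

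Contracting the classes of $f$ gives a minor, so at most $\rho R$ pairs of them are adjacent. Hence $g$ has at most $R+2\rho R\le N:=3\rho R$ relevant cells. Fix a representative vertex in each. Let $Y_g$ consist of $X_g$, $z_g$ and these representatives, so that $|Y_g|\le T+1+N$.

*An edge between two cells.* Call $(g,g')$ *clean* if $Y_g\cap\Delta_{g'}=Y_{g'}\cap\Delta_g=\emptyset$. For a clean pair, put $z=z_{g'}$ and $b=f(z)$. Then $g(z)=b\ne g'(z)$. Let $Z$ be the component containing $z$ of the subgraph induced by $g^{-1}(b)\setminus g'^{-1}(b)$.

By Lemma 2, $Z$ is concave in $g^{-1}(b)$, so it contains a vertex $x\in X_g$. Since the pair is clean, $f(x)=g'(x)\ne b$. As $Z$ is connected and $f(z)=b$, it contains an edge $uv$ with $f(u)\ne b=f(v)$. Then:

- $u$ lies in a relevant cell $K$ of $g$, whose representative $u^*$ is not in $\Delta_{g'}$;
- $v$ lies in a relevant cell of $g'$, and $v\notin\Delta_g$.

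We fix $u,v,u^*$ as functions of the pair $(g,g')$.

*Sampling.* Let $t=4\rho N+2$. Draw $g_1,\dots,g_t$ independently and uniformly from $\mathcal F\setminus\{f\}$, and write $\Delta_i=\Delta_{g_i}$. Call a pair $i<j$ *good* if $(g_i,g_j)$ is clean and its vertices $u,v,u^*$ avoid $\Delta_l$ for all $l\ne i,j$. By (2) and independence, a pair fails to be good with probability at most

$$2\delta\,\big(2(T+1+N)+3t\big)\le2\delta\,(2T+50\rho^2R)=\tfrac12.$$

Fix an outcome with at least $t(t-1)/4>\rho tN$ good pairs.

*The minor.* For a relevant cell $K\subseteq f^{-1}(a)$ of $g_i$, define its *core* as

$$K^\circ=K\setminus\bigcup_{l\ne i}\Delta_l=K\cap\bigcap_{l\ne i}g_l^{-1}(a).$$

The nonempty cores are convex, hence connected. They are pairwise disjoint, and there are at most $tN$ of them.

Consider a good pair $i<j$, with its vertices $u,v,u^*$ and its cell $K$. Then $v$ lies in a core of $g_j$, and $u^*\in K^\circ$. The set $K'=K\setminus\bigcup_{l\ne i,j}\Delta_l$ is convex for the same reason as the cores, and it contains $u$ and $u^*$. Go from $v$ to $u$, and follow a path in $K'$ towards $u^*$ until it first meets $K^\circ$.

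The resulting path joins a core of $g_j$ to a core of $g_i$. Its inner vertices lie in $K'\setminus K^\circ$, so they belong to $\Delta_i$ and $\Delta_j$ and to no other $\Delta_l$. They therefore avoid all cores and the paths of all other good pairs. Different good pairs join different pairs of cores. Contracting the cores and shortening the paths to edges gives a simple minor with at most $tN$ vertices and more than $\rho tN$ edges, a contradiction. $\square$

**PROOF OF THEOREM 5.** The learner renames the labels $1,2,\dots$ in order of first appearance. It stops only when all vertices are known, so it never errs.

A *trial* has parameters $R\le T$. It maintains the set $\mathcal F$ of convex labelings $V\to\{1,\dots,R\}$ that have certificate size at most $T$ and agree with all answers. While $|\mathcal F|\ge2$, it queries a vertex given by Lemma 6. If a single labeling remains, it queries minimum hull sets of its classes.

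If $T\ge c(\lambda)$ and $R\ge r$, then $\mathcal F$ always contains a renaming of $\lambda$, and all vertices are known after the trial. A trial that starts with a nonempty set $\mathcal F$ costs at most $\delta^{-1}\ln|\mathcal F|+T+1$ queries.

We bound $|\mathcal F|$ in two ways. First, a labeling is determined by its labeled hull sets, so $|\mathcal F|\le(nR+1)^T$.

Second, call a set $B$ *shattered* if each $v\in B$ has a pair of distinct labels such that every choice from these pairs is realized in $\mathcal F$. If shattered sets have at most $k$ vertices, then $|\mathcal F|\le(nR^2)^k$ [Natarajan 1989]. The vertices of $B$ that share one pair of labels form a set in which every bipartition has disjoint hulls. In a graph without a $K_q$ minor, any $2q$ vertices can be split into two parts with intersecting hulls [Duchet and Meyniel 1983]. We may take $q=2\rho+2$, so $k\le4\rho R^2$.

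For $R\le n^{O(1)}$, a trial therefore costs $O(\rho^2T\min\{T,\rho R^2\}\log n)$ queries. Running the trials $T=R=1,2,4,\dots$ costs $O(\rho^2c(\lambda)^2\log n)$ in total, because $r\le c(\lambda)$.

Alternatively, run through all pairs of powers of two $R\le T$ in increasing order of $TR^3$. A trial succeeds by the time this quantity reaches some value $m\le16\,c(\lambda)r^3$. The sum of $TR^2$ over the pairs with $TR^3\le m$ is at most $\sum_R2m/R\le4m$. So this schedule costs $O(\rho^3r^3c(\lambda)\log n)$. Alternating the queries of two separate learners, one for each schedule, gives the minimum. $\square$

## 4 LOWER BOUNDS

The factor $\log n$ in Theorems 1 and 5 is needed already on a path. A path has $n-1$ labelings that assign label $1$ to a proper prefix and label $2$ to the rest. Each has certificate size at most $4$, and distinguishing them takes $\Omega(\log n)$ binary answers.

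The next construction shows that the dependence on the graph is needed as well, and that it multiplies the logarithm.

**THEOREM 7.** *For all $k\ge2$ and $\ell\ge1$, there is a weighted graph with $n=\Theta(k^\ell)$ and $\sigma\le2k+4$ on which every valid learner makes*

$$\Omega(k\ell)=\Omega(k\log n/\log k)$$

*expected queries for some convex labeling $\lambda$ with two classes and $c(\lambda)\le4$.*

**PROOF.** *The graph.* For each word $s$ over $\{1,\dots,k\}$ with $1\le|s|\le\ell$, take vertices $x_s$ and $y_s$. Add two *poles* $x_*$ and $y_*$. Join $x_s$ to $x_{si}$ for each letter $i$ if $|s|<\ell$, and to $x_*$ if $|s|=\ell$. Do the same on the $y$-side. Add a *cross edge* $x_sy_{s'}$ whenever $s$ and $s'$ have equal length and differ exactly in the last letter.

Put $H(s)=4^{\ell-|s|}$ and $H(*)=0$, and define

$$\varphi(x_s)=H(s),\qquad\varphi(y_s)=4^{\ell+1}-H(s),$$

including for $s=*$. An edge $uv$ has weight $|\varphi(u)-\varphi(v)|$. A step along an edge is *forward* if it increases $\varphi$, and *backward* otherwise. The weight of a path from $u$ to $v$ is $\varphi(v)-\varphi(u)$ plus twice the weight of its backward steps.

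For each word $p$ with $0\le|p|<\ell$, form a bag from the poles, all $x_{pi}$ and $y_{pi}$, and $x_p,y_p$ if $p$ is nonempty. These bags form a tree decomposition, so $\sigma\le2k+4$.

*The labelings.* For a word $\alpha$ of length $\ell$, let

$$C_\alpha=\{x_s: s\text{ is a prefix of }\alpha\}\cup\{y_s:s\text{ is not a prefix of }\alpha\}\cup\{y_*\}.$$

This is the set reachable from $x_\alpha$ by forward steps. Every vertex can reach $y_*$ by forward steps, so $C_\alpha$ is the union of the shortest paths from $x_\alpha$ to $y_*$. We show that it is convex.

Two vertices on the same side have distance at most $2\cdot4^{\ell-1}$, which is less than the weight of any cross edge. So shortest paths between them stay on that side. A shortest path from a word to the pole visits only extensions of that word. For two words $s,t$, a lightest route through the pole has weight $H(s)+H(t)$. A path avoiding the pole is the tree path, if there is one. Its weight is $H(s)-H(t)$ if $s$ is a prefix of $t$. If neither word is a prefix of the other, and $p$ is their longest common prefix, its weight is

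$$2H(p)-H(s)-H(t)>H(s)+H(t).$$

Thus comparable words are joined by the tree path, and incomparable words by paths through their extensions and the pole. It follows that shortest paths between two $x$-vertices of $C_\alpha$, or between two $y$-vertices of $C_\alpha$, stay in $C_\alpha$.

Now take a shortest path from $x_s\in C_\alpha$ to a $y$-vertex of $C_\alpha$. We claim that it makes no backward step before it reaches the $y$-side. This is clear if its end is reachable from $x_s$ by forward steps. Otherwise the end is $y_t$, where $s$ is a proper prefix of $t$. The route through $y_*$ then has backward weight $H(t)\le H(s)/4$. A first backward step on the $x$-side would lead from a prefix of $s$ to one of its children, at weight at least $3H(s)/4$. This proves the claim.

So the path stays in $C_\alpha$ up to its first $y$-vertex, and the previous case covers the remainder. Hence $C_\alpha$ is convex, with hull set $\{x_\alpha,y_*\}$. Exchanging $x$ and $y$ preserves the weights and maps $C_\alpha$ to its complement. The labeling $\lambda_\alpha$ with label $1$ on $C_\alpha$ and label $2$ elsewhere is therefore convex, and $c(\lambda_\alpha)\le4$.

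*The number of queries.* Suppose a valid learner makes at most $q/12$ expected queries on every $\lambda_\alpha$. Stop it after $\lfloor q\rfloor$ queries and fix its random choices. For some such choice, it is correct for at least a $7/12$ fraction of the words $\alpha$.

A query at $x_s$ or $y_s$ reveals only whether $s$ is a prefix of $\alpha$, and the labels of the poles are fixed. If we skip queries whose answers are already implied, each positive answer lengthens the known prefix. There are then at most $\ell$ positive answers, and their positions determine the output. Hence

$$\frac7{12}k^\ell\le\sum_{j\le\ell}\binom{\lfloor q\rfloor}{j}\le\Big(\frac k2\Big)^{\ell}\Big(1+\frac2k\Big)^{q}.$$

This gives $e^{2q/k}\ge(7/6)^\ell$, so $q=\Omega(k\ell)$. $\square$

For $\ell=1$, the labelings can be verified with four queries but need $\Omega(n)$ queries to be learned. Together with Theorem 5, this gives the dichotomy.

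**COROLLARY 8.** *For a minor-closed class $\mathcal G$, the following are equivalent:*

1. *There is a polynomial $p$ such that every connected graph in $\mathcal G$, with any positive weights, has a valid learner making at most $p(c(\lambda),\log n)$ expected queries on every convex labeling $\lambda$.*
2. *$\mathcal G$ is not the class of all graphs.*

## 5 CONCLUSION

In this paper, we compared the cost of learning a convex labeling with the cost of verifying it. On graphs excluding a fixed apex minor, the two agree up to a factor $O(\log n)$, which is necessary and achievable in polynomial time. With any fixed excluded minor, they are at most quadratically related, up to the same factor. On general graphs, they can be as far apart as $4$ and $\Omega(n)$.

Several limitations remain. The learner of Theorem 5 is not efficient, and we do not know whether its bound can be made linear in $c(\lambda)$ for an unbounded number of classes. Our benchmark concerns learners that are not told $r$, and knowing $r$ can reduce the cost. Finally, the results assume exact convexity and noise-free labels, and we have not evaluated the learners experimentally.

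## A SEPARATORS MADE OF SHORTEST PATHS

We claim no novelty for the bounds in this appendix. Rooted path separators for apex-minor-free graphs appear, for example, in Le [2026]. We include the derivation because we need paths that are shortest in $G$ itself, for arbitrary weights.

For every tree decomposition and every $U\subseteq V$, the removal of some bag leaves at most $|U|/2$ vertices of $U$ in each component [Robertson and Seymour 1986a]. This gives the treewidth bound.

*Surfaces.* Let a connected graph of Euler genus $\gamma$ be given with any rooted spanning tree. Then it has a tree decomposition in which each bag is a union of at most $2\gamma+3$ root paths. This is the tree–cotree construction in the proof of Dujmović et al. [2017, Theorem 12]. They use a breadth-first tree, but need that property only to count vertices per layer.

In that construction, one triangulates the graph and takes a spanning tree of the dual that avoids the given tree. Exactly $\gamma$ edges belong to neither tree. The bag of a face consists of the root paths of its three corners and of the ends of these $\gamma$ edges. Starting from a shortest path tree gives $\sigma\le2\gamma+3$.

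*An excluded apex minor.* We use Theorem 12 of Dvořák and Thomas [2014]. For a fixed apex graph, it says that every graph excluding it as a minor is a clique-sum of *pieces* of the following form. Apart from boundedly many *apices*, a piece consists of a graph $J_0$ embedded in a surface of bounded genus and boundedly many disjoint *vortices*. A vortex meets $J_0$ in vertices $v_1,\dots,v_m$, drawn in this order around an empty disk. It has a path decomposition with bags $B_{v_1},\dots,B_{v_m}$ of bounded size, where $v_i\in B_{v_i}$. The apices are adjacent only to apices and vortex vertices.

Given $U$, choose a piece $J$ such that each component of $G-V(J)$ contains at most $|U|/2$ vertices of $U$. The neighborhood of each such component is a clique of $J$. Give every edge of $J$ the distance of its ends in $G$ as its weight. Then $J$ is connected and has the same distances as $G$. So the vertices of any shortest path of $J$ lie on a shortest path of $G$.

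We claim that $J$ has a tree decomposition whose bags are covered by boundedly many shortest paths. If there are no vortices, then $J$ is either embedded or of bounded size, and we are done.

Otherwise, let $\Omega$ be the set of vertices of $J_0$ that lie in vortices. Give each other vertex of $J_0$, as its parent, the next vertex on a shortest path to $\Omega$ in $J$. These edges belong to $J_0$. Add to $J_0$ the edges $v_iv_{i+1}$ of each vortex, and a new root that is the parent of all of $\Omega$. The genus stays bounded, so the surface construction applies to this spanning tree.

Now delete the root and add the apices to all bags. For each $v\in\Omega$, add $B_v$ to every original bag containing $v$. This is a tree decomposition of $J$, because the vertices $v_i$ whose bags $B_{v_i}$ contain a given vortex vertex form a path. Each root path has only one vertex in $\Omega$, so each bag gains boundedly many vertices. This proves the claim.

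Assign each vertex of $U\cap V(J)$ to a bag containing it. Assign the vertices of $U$ in a component of $G-V(J)$ to a bag containing the neighborhood of that component. Let $B$ be the bag at a weighted centroid of the decomposition tree. A component of $G-B$ is either a component of $G-V(J)$, or has all its vertices of $U$ assigned within one branch at the centroid. In both cases it contains at most $|U|/2$ vertices of $U$. The shortest paths of $G$ covering $B$ thus form a separator for $U$.

## B CONSTANT-FACTOR APPROXIMATION FOR THE MINIMUM HULL SET PROBLEM

Bressan et al. [2025] note that no approximation algorithm is known for finding a minimum geodesic hull set. On graphs of Euler genus $\gamma$, given with an embedding, Lemma 2 yields a hull set of size at most $(2\gamma+3)h(V)+1$ in polynomial time. For planar graphs this is $3h(V)+1$. The algorithm is the standard packing argument on tree decompositions [Robertson and Seymour 1986b].

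Take the surface decomposition of Appendix A for a shortest path tree with root $o$. Root the decomposition, and let $V_t$ be the union of the bags in the subtree at a node $t$. Start with $Y=\{o\}$.

While $\operatorname{conv}(Y)\ne V$, choose a deepest node $t$ such that $V_t\setminus Y$ contains a set that is concave in $V$. This condition is equivalent to $\operatorname{conv}((V\setminus V_t)\cup Y)\ne V$, so it can be tested in polynomial time. By Lemma 2, the set $V_t\setminus Y$ then contains a connected concave set, which we record. Add to $Y$ the at most $2\gamma+3$ far ends of the root paths forming the bag of $t$.

Any connected concave set that avoids the new $Y$ avoids $\operatorname{conv}(Y)$, and hence avoids this bag. It cannot lie in $V_{t'}$ for a child $t'$, by the choice of $t$. So it is disjoint from $V_t$. The recorded sets are therefore pairwise disjoint. Every hull set meets each of them, so there are at most $h(V)$ steps, and $|Y|\le(2\gamma+3)h(V)+1$.
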